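\documentclass{llncs}

\usepackage{amsmath,amssymb}

\begin{document}

\title{A Comparison Approach to Noether's Theorem for Herglotz Variational Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Noether theorem of Santos, Martins
and Torres for Herglotz's problem with piecewise $C^1$ trajectories, for symmetries
that depend regularly on their parameter. Comparing an extremal with its image
expresses the change of the Noether quantity through the Weierstrass excess function.
Conservation follows for all extremizers, and for all extremals that satisfy the
Weierstrass condition, have Lipschitz velocity, or satisfy the DuBois--Reymond
condition. If time is not transformed, it follows for every extremal.
Some restriction is unavoidable: two examples show that the original statement,
read literally, is false.
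\end{abstract}


\section{Introduction}

Let $L\in C^1([a,b]\times\mathbb{R}^{2n}\times\mathbb{R};\mathbb{R})$,
$\alpha\in\mathbb{R}^n$ and $\gamma\in\mathbb{R}$. Herglotz's problem \cite{Herglotz} is
\begin{equation}
\label{PH}
\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\qquad x(a)=\alpha,\quad z(a)=\gamma.
\end{gathered}
\end{equation}
A pair $(x,z)$ is \emph{admissible} if it obeys these constraints and is of class
$PC^1$, that is, continuous and piecewise $C^1$. The \emph{extremals} are the
admissible solutions of the Euler--Lagrange equation and the transversality condition
\begin{equation}
\label{EL}
\frac{d}{dt}L_{\dot x}=L_x+L_zL_{\dot x},\qquad L_{\dot x}\big|_{t=b}=0.
\end{equation}
Here and below, $L$ and its partial derivatives are evaluated at
$\langle x,z\rangle(t):=(t,x(t),\dot x(t),z(t))$ unless other arguments are shown.

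The first Noether theorem for \eqref{PH} is due to Georgieva and Guenther \cite{GG}.
Santos, Martins and Torres \cite[Theorem~6]{SMT} stated an extension to $PC^1$ pairs
and to transformations of $(t,x,z)$ that may depend on $\dot x$. It asserts that
a symmetry with generators $T,X,Z$ makes
\begin{equation}
\label{N}
N=\psi_z\bigl[L_{\dot x}\cdot X-Z+(L-L_{\dot x}\cdot\dot x)\,T\bigr],
\qquad \psi_z(t)=e^{\int_t^bL_z\,d\theta},
\end{equation}
constant along every extremal. Their proof converts \eqref{PH} into a Bolza problem
and then into a Lagrange problem. It then invokes the maximum principle
\cite{Pontryagin} and the Noether theorem of optimal control \cite{TorresOC},
which in turn uses the DuBois--Reymond condition.

Our proof uses none of these results. The image of an extremal under the transformation
with parameter $s$ is another solution of $\dot z=L$. Subtracting the two solutions
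at equal times gives
\begin{equation*}
s\,\bigl(N(t_1)-N(t_2)\bigr)=\int E+o(s),
\end{equation*}
where $E$ is the Weierstrass excess function multiplied by $\psi_z$.
Under the Weierstrass condition, $E$ has one sign while $s$ takes both,
so $N(t_1)=N(t_2)$. Corners between $t_1$ and $t_2$ need no separate treatment.

The statement in \cite{SMT} does require a correction, because \eqref{EL} alone
does not make $N$ constant. Torres \cite{TorresNS} observed this phenomenon for the
classical problem. We prove the identity above for \emph{every} extremal, with the
regularity of the symmetry made explicit as condition (R) below. We deduce
conservation under the Weierstrass condition, for Lipschitz velocities, for
symmetries that fix time, and under the DuBois--Reymond condition. The first case
contains all extremizers, and is the one to which \cite{TorresOC} applies.
The last condition is the one that \cite[Theorem~5]{SMT} attributes to all extremals.

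Section~\ref{sec:prelim} contains the only lemma we need.
Section~\ref{sec:main} proves the theorem and gives the counterexamples.
Section~\ref{sec:conc} compares the argument with earlier ones.


\section{Preliminaries}
\label{sec:prelim}

Fix an admissible pair $(x,z)$. Call $t\in(a,b)$ \emph{regular} if $\dot x$ is
continuous at $t$. At corners and endpoints, derivatives are one-sided.
Take $\psi_z$ from \eqref{N} and put $\psi_x(t)=\int_t^b\psi_zL_x\,d\theta$, so that
\begin{equation}
\label{adj}
\dot\psi_x=-\psi_zL_x,\qquad \dot\psi_z=-\psi_zL_z,\qquad
\psi_x(b)=0,\qquad \psi_z(b)=1.
\end{equation}
For $v\in\mathbb{R}^n$ define
\begin{equation*}
\begin{aligned}
H(t,v)&=\psi_x(t)\cdot v+\psi_z(t)\,L(t,x(t),v,z(t)),\\
E(t,v)&=H(t,v)-H(t,\dot x(t)).
\end{aligned}
\end{equation*}
The following lemma is a form of the classical increment formula, which goes back
to Weierstrass and, in control theory, to Rozonoer \cite{Rozonoer}.

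\begin{lemma}[Increment formula]
\label{lem}
For small $s\neq0$, of one sign or of both, let $(x_s,z_s)$ be a $PC^1$ solution of
$\dot z_s=L(t,x_s,\dot x_s,z_s)$ on an interval $[a_s,b_s]\subseteq[a,b]$.
Put $\Delta x=x_s-x$ and $\Delta z=z_s-z$. Suppose that $\Delta x$ and $\Delta z$
are uniformly $O(s)$, and that $\dot x_s-\dot x$, extended by zero to $[a,b]$,
is uniformly bounded and tends to zero almost everywhere as $s\to0$. Then
\begin{equation}
\label{inc}
\Bigl[\psi_x\cdot\Delta x+\psi_z\Delta z\Bigr]_{a_s}^{b_s}
=\int_{a_s}^{b_s}E(t,\dot x_s(t))\,dt+o(s).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{adj}, the $PC^1$ function in brackets has derivative
$E(t,\dot x_s)+\psi_zr_s$, where
\begin{equation*}
r_s=L(t,x_s,\dot x_s,z_s)-L(t,x,\dot x_s,z)-L_x\cdot\Delta x-L_z\Delta z.
\end{equation*}
Since $L$ is $C^1$, the mean value theorem in the variables $(x,z)$ shows that
$r_s/s$ is uniformly bounded and tends to zero almost everywhere.
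Integrate and use dominated convergence. \qed
\end{proof}


\section{Main Results}
\label{sec:main}

We use the notions of extremizer and extremal from \cite{SMT}.

\begin{definition}[Extremizers and extremals]
An admissible pair is an extremizer if it minimizes or maximizes $z(b)$ among the
admissible pairs in some uniform neighbourhood of it. It is an extremal if
$t\mapsto L_{\dot x}$ is of class $PC^1$ and satisfies \eqref{EL}.
\end{definition}

Multiplied by $\psi_z$, the Euler--Lagrange equation reads
$\frac{d}{dt}(\psi_zL_{\dot x})=\psi_zL_x$. By \eqref{adj}, an admissible pair
is therefore an extremal exactly when
\begin{equation}
\label{mom}
\psi_x=-\psi_zL_{\dot x}.
\end{equation}
In that case $E$ is a positive multiple of the Weierstrass excess function:
\begin{equation}
\label{exc}
E(t,v)=\psi_z\bigl[L(t,x,v,z)-L-L_{\dot x}\cdot(v-\dot x)\bigr].
\end{equation}
The \emph{Weierstrass condition} means that $E\ge0$ everywhere or $E\le0$ everywhere.
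It holds for every extremal if $L$ is convex in $\dot x$, or concave in $\dot x$.

The next fact is standard, and the proof of Noether's theorem does not use it.
We include the usual needle variation argument to show that the theorem covers
all extremizers.

\begin{proposition}[Necessary conditions for problem \eqref{PH}]
\label{prop}
Every extremizer is an extremal and satisfies the Weierstrass condition.
\end{proposition}

\begin{proof}
Consider a minimizer; for a maximizer, reverse the inequalities. Fix a regular
point $\tau$ and $w\in\mathbb{R}^n$. For small $s>0$, let $x_s(a)=\alpha$,
$\dot x_s=\dot x+w$ on $(\tau,\tau+s)$, and $\dot x_s=\dot x$ elsewhere.
Then $\Delta x=O(s)$ and $\int_a^b|\dot x_s-\dot x|\,dt=O(s)$. As $L$ is locally
Lipschitz, Gronwall's inequality shows that the corresponding $z_s$, with
$z_s(a)=\gamma$, exists on $[a,b]$ and that $\Delta z=O(s)$. Lemma~\ref{lem} gives
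\begin{equation*}
0\le\Delta z(b)=s\,E(\tau,\dot x(\tau)+w)+o(s).
\end{equation*}
Hence $E\ge0$. In particular, the gradient of $H(\tau,\cdot)$ vanishes at its
minimum point $\dot x(\tau)$, which is \eqref{mom}. \qed
\end{proof}

Now let $h^s=(\mathcal T^s,\mathcal X^s,\mathcal Z^s)$, $|s|<\varepsilon$, be a family
of functions of $(t,x,\dot x,z)$ with $h^0=(t,x,z)$. We write $h^s(t)$ for the value
at $\langle x,z\rangle(t)$, and dots denote total time derivatives. The regularity
of the family in $s$ is left implicit in \cite{SMT}. We assume the following
along the pair under consideration.
\begin{itemize}
\item[(R)] Each curve $t\mapsto h^s(t)$ is $PC^1$, the generators
$(T,X,Z)(t)=\partial_sh^s(t)|_{s=0}$ exist, and $\dot h^s-\dot h^0=O(s)$
uniformly in $t$.
\end{itemize}
The last requirement holds whenever $\partial_s\dot h^s$ exists and is bounded;
this is the derivative that the usual proofs take when they linearize the invariance
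condition. Under (R), the quotients $(h^s-h^0)/s$ are uniformly Lipschitz and
converge pointwise. Thus $h^s-h^0=O(s)$ uniformly, and $T,X,Z$ are continuous.

\begin{definition}[Invariance]
\label{def:inv}
Problem \eqref{PH} is invariant under $h^s$ if, along every admissible pair
and wherever $\mathcal T^s\in[a,b]$,
\begin{equation}
\label{inv}
\dot{\mathcal Z}^s=L\bigl(\mathcal T^s,\mathcal X^s,
\dot{\mathcal X}^s/\dot{\mathcal T}^s,\mathcal Z^s\bigr)\,\dot{\mathcal T}^s.
\end{equation}
\end{definition}

This is condition (ii) of \cite[Definition~6]{SMT}. We need neither condition (i)
of that definition nor the invertibility of $h^s$.

\begin{theorem}[Noether's theorem for problem \eqref{PH}]
\label{thm}
Let \eqref{PH} be invariant under $h^s$, and let $(x,z)$ be an extremal along
which {\rm(R)} holds. The quantity $N$ in \eqref{N} is constant on $[a,b]$
in each of the following cases:
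\begin{enumerate}
\item[(a)] the Weierstrass condition holds, as it does for every extremizer;
\item[(b)] $\dot x$ is Lipschitz (for example, $x\in C^2$), or $\mathcal T^s\equiv t$;
\item[(c)] the DuBois--Reymond condition holds, that is,
$\psi_z(L-L_{\dot x}\cdot\dot x)$ is of class $PC^1$ with derivative $\psi_zL_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $N$ is piecewise continuous, it suffices to compare its values at two regular
points $t_1<t_2$. For small $|s|$ we have $\dot{\mathcal T}^s\ge1/2$, so
$\theta=\mathcal T^s(t)$ is a $PC^1$ change of variable from $[t_1,t_2]$ onto
an interval $[a_s,b_s]\subset(a,b)$. Put
\begin{equation*}
x_s(\theta)=\mathcal X^s(t),\qquad z_s(\theta)=\mathcal Z^s(t).
\end{equation*}
Then \eqref{inv} says that $\dot z_s=L(\theta,x_s,\dot x_s,z_s)$, and (R) gives
\begin{equation}
\label{close}
\langle x_s,z_s\rangle(\theta)=\langle x,z\rangle(t)+O(s)\quad\text{uniformly}.
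\end{equation}
As $x$ and $z$ are Lipschitz and $\dot x$ is piecewise continuous,
Lemma~\ref{lem} applies. For $t=t_1$ and $t=t_2$,
\begin{equation*}
\begin{aligned}
\Delta x(\theta)&=\mathcal X^s(t)-x(\mathcal T^s(t))=s\,(X-\dot x\,T)+o(s),\\
\Delta z(\theta)&=\mathcal Z^s(t)-z(\mathcal T^s(t))=s\,(Z-L\,T)+o(s).
\end{aligned}
\end{equation*}
By \eqref{mom}, the function in brackets in \eqref{inc} equals $-sN(t)+o(s)$
at these two endpoints. Hence, for every extremal,
\begin{equation}
\label{key}
N(t_1)-N(t_2)=\lim_{s\to0}\frac1s\int_{a_s}^{b_s}E(\theta,\dot x_s(\theta))\,d\theta.
\end{equation}

(a) The integral has a fixed sign and the limit is two-sided. So the limit is
both nonnegative and nonpositive.

(b) Here \eqref{close} gives $\dot x_s(\theta)-\dot x(\theta)=O(s)$. By \eqref{exc}
and the uniform continuity of $L_{\dot x}$ on compact sets, the integrand is
uniformly $o(s)$.

(c) The function $H$ is locally Lipschitz. For regular $t$ it is $C^1$ near
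$(t,\dot x(t))$, and at that point \eqref{mom} and \eqref{adj} give $H_v=0$ and
$H_t=\psi_zL_t$. By hypothesis, $t\mapsto H(t,\dot x(t))$ is $PC^1$ with the same
derivative $\psi_zL_t$. So $E$ is locally Lipschitz and vanishes at $(t,\dot x(t))$
together with its gradient. Substitute $\theta=\mathcal T^s(t)$ in \eqref{key}.
By \eqref{close}, the integrand is uniformly $O(s)$, and it is $o(s)$ at each
regular $t$. The limit is zero by dominated convergence. \qed
\end{proof}

\begin{remark}
\label{rem}
The proof of \eqref{key} and of case (a) uses the estimate in (R) only to know that
$h^s-h^0=O(s)$ and $\dot h^s\to\dot h^0$ uniformly, and that the generators are
continuous. It therefore also applies to every symmetry $h^s(t,x,z)$ that is jointly
$C^1$ in $(s,t,x,z)$, even if its generators are not differentiable.
\end{remark}

The alternatives (a)--(c) cannot simply be deleted. If $L$ does not depend on $t$,
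the translations $h^s=(t+s,x,z)$ satisfy (R) and all of
\cite[Definition~6]{SMT}, with $\xi=0$ in condition (i) there. They give
$N=\psi_z(L-L_{\dot x}\cdot\dot x)$. For this symmetry, then, (c) is
\emph{necessary} as well as sufficient, and it can fail.

\begin{example}[after Torres \cite{TorresNS}]
Take $n=1$, $[a,b]=[0,2]$, $\alpha=\gamma=0$ and $L=(\dot x^2-1)^2$.
Along $x(t)=\max(t-1,0)$, $z(t)=\min(t,1)$ we have $L_x=L_{\dot x}=L_z=0$,
so this admissible pair is an extremal. But $N=L$ equals $1$ for $t<1$
and $0$ for $t>1$.
\end{example}

\begin{example}[no corners]
Whitney \cite{Whitney} constructed a function $f\in C^1(\mathbb{R}^2)$ and a
continuous arc $u:[0,1]\to\mathbb{R}^2$ such that $\nabla f(u(t))=0$ for all $t$
while $f\circ u$ is not constant. Take $n=2$, $L=f(\dot x)$, $x(t)=\int_0^tu$
and $z(t)=\int_0^tf\circ u$. This pair is $C^1$ and satisfies \eqref{EL} at every
point, yet $N=f\circ u$ is not constant.
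\end{example}

These examples contradict Theorems~5 and~6 of \cite{SMT} as literally stated.
The reason is that \cite{SMT} defines Pontryagin extremals by stationarity of the
Hamiltonian in the control, whereas the results it quotes assume the maximality
condition. For \eqref{PH}, that condition is our case (a).


\section{Conclusion}
\label{sec:conc}

For symmetries satisfying (R), formula \eqref{key} gives the exact change of the
Noether quantity along any extremal of \eqref{PH}, and this change is zero in
cases (a)--(c).

Short proofs were already known under stronger assumptions. For smooth contact
systems, the conservation law is a brief computation with Lie derivatives; see
de Le\'on and Lainz Valc\'azar \cite{dLL}, and Bravetti and Garcia-Chung \cite{BG}.
That setting excludes corners and Lagrangians that are only $C^1$. The closest
nonsmooth argument is that of Torres \cite{TorresNS} for the classical problem.
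It assumes the DuBois--Reymond condition, linearizes the invariance condition,
and applies the product rule. To reach extremizers or Pontryagin extremals in that
way, one must first prove the DuBois--Reymond condition, including continuity of
the Hamiltonian at corners, for a velocity that need not be differentiable.

The gain is therefore in case (a), where the difficulty of the piecewise smooth
theorem lies. Cases (b) and (c) show that the same formula also recovers what the
familiar computation gives. Compared with \cite{SMT}:
(i) one elementary lemma and a sign replace the two reformulations, the maximum
principle, the DuBois--Reymond theorem and the Noether theorem of optimal control;
(ii) neither the invariance condition nor the generators are differentiated,
which is what allows Remark~\ref{rem};
(iii) one of the two invariance hypotheses is dropped.

The increment formula and needle variations are classical, as is the use of a
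symmetry as a two-sided variation. Sussmann \cite{Sussmann} obtained conservation
laws from symmetries under weak smoothness assumptions by way of the maximum
principle. Our contribution is to read the conservation law directly from the
increment formula, through \eqref{key}.


\end{document}
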